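\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{applemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\sf E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\tA}{\tilde A}
\newcommand{\tY}{\tilde Y}
\newcommand{\Xc}{\mathcal{X}}

\begin{document}

\title{List Recovery of Jointly Sparse Signals with Oracle Noise Sensitivity from Sparse Random Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multiple measurement vector (MMV) problem, a matrix $X$ with $k$ nonzero rows is estimated from $Y=AX+N$. We show that not knowing the support can cost only a list of constant size, at every noise level and in polynomial time. Let $A$ be a random $m\times n$ sparse sign matrix with unit columns, large constant degree and fixed ratio $m/n$. Suppose that $k<m$, that the rows of $X$ have norm at most one, and that the stable rank of $X$ exceeds a large constant, so that finitely many snapshots suffice. For any fixed $\delta>0$, our randomized decoder returns a list of constant size containing a matrix $Z$ with
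$(1-\sqrt{k/m})\|Z-X\|_F\le\|N\|_F+\delta\sqrt n$.
With high probability, one matrix $A$ serves all such signals and all noise matrices. For this ensemble the factor $1-\sqrt{k/m}$ cannot be improved, even by a decoder that is told the support. We also obtain a polynomial-time additive approximation scheme for the power-constrained maximum likelihood estimator, after a $\delta$ fraction of the sensors is discarded.
\end{abstract}

\section{Introduction}

The MMV problem asks for a set of vectors with a common sparse support, all observed through one sensing matrix. When the signal has full rank and there is no noise, MUSIC needs only $k+1$ sensors. Compressive MUSIC \cite{csmusic}, subspace-augmented MUSIC \cite{lbj} and rank aware pursuit \cite{de} were designed to keep part of this advantage at lower rank.

Kim, Lee and Ye \cite{kly} showed that the first stage of such a method only has to find most of the support. Extending \cite{rg}, they also gave conditions under which the maximum likelihood (ML) estimator does so at a finite SNR, with $m/k$ close to one when there are many snapshots. However, that estimator searches over all supports, and the analysis takes the signal and the noise to be independent of the sensing matrix. This raises the question of how much accuracy must be lost if the decoder is to be efficient and is to work for every signal and every noise.

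Efficient methods with $m=O(k)$ are known for a signal that is independent of the matrix \cite{kly,bd}, and spatial coupling reaches the information theoretic rate for a signal with a known prior \cite{djm}. The guarantees of subspace methods that hold for all signals rest on restricted isometry conditions \cite{lbj,ssmp}, and they are not sharp in the noise. Since the solution need not be unique when $m<2k$, a uniform guarantee in that range has to allow a list. Lists of sparse approximations were studied combinatorially in \cite{agnr}, where algorithms were left open.

The main contribution of this paper is a sharp answer for the standard ensemble of sparse random sign matrices of large constant degree, in the regime where $m/n$ is fixed. For all signals with bounded rows and large constant stable rank, we compute in polynomial time a constant number of estimates, one of which has error at most
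$$\frac{\|N\|_F+\delta\sqrt n}{1-\sqrt{k/m}}.$$
The denominator is the lower Mar\v{c}enko--Pastur edge, and we show that it is optimal for this ensemble even when the support is revealed. To our knowledge, no earlier efficient decoder attains this oracle constant uniformly. The sources may be correlated, and both the sources and the noise may be chosen with knowledge of $A$.

The result comes from a structural fact. After a few sensors and columns are removed, the columns fall into a bounded number of classes, and the likelihood of a support is nearly determined by how many columns it takes from each class. This also gives an approximation scheme for the ML estimator under a power constraint.

Searching over densities in a regular partition goes back to Frieze and Kannan \cite{fk}, and it has been used to list decode expander-based codes over finite alphabets \cite{jst,st}. Our Appendix~B adapts \cite{jst} and a correlation argument of \cite{brs}. These tools do not apply directly to a likelihood, because it is a sum over walks with heavy cancellation. The step that makes them apply is Lemma~\ref{lem-local}, which is proved by an entropy argument in the spirit of Backhausz and Szegedy \cite{bs}. The sharp constant uses a real analogue of the generalized Singleton bound \cite{sht}, which we derive from free probability estimates \cite{ht,bbvh} and the Lindeberg method \cite{km}.

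\section{Problem Formulation and Mathematical Preliminaries}

We write $\mathbf x^j$ for the $j$-th row of $X$ and $\|X\|_0$ for the number of nonzero rows. The submatrices $X^S$ and $A_S$ consist of the rows and the columns indexed by $S$. The transpose is $X^*$ and the spectral norm is $\|X\|$. As in \cite{kly}, we put $\rho=m/n$ and $\gamma=\sqrt{k/m}$.

\begin{definition}[Sensing matrix]
Fix a rational $\rho\in(0,1)$ and an integer $\Delta\ge3$ such that $\Delta'=\Delta/\rho$ is an integer. The matrix $A\in\R^{m\times n}$ is uniformly distributed among the matrices with $\Delta$ nonzero entries in each column and $\Delta'$ in each row, all equal to $\pm\Delta^{-1/2}$. Its nonzero entries define a bipartite graph $G$, whose vertices we call rows and columns.
\end{definition}

\begin{definition}[Signal class]
Let $\Xc_k$ be the set of $X\in\R^{n\times r}$ with $\|X\|_0\le k$ and $\|\mathbf x^j\|\le1$ for all $j$. Let $\Xc_k(r_0)$ be the set of $X\in\Xc_k$ with $\|X\|^2\le n/r_0$.
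\end{definition}

Note that $\Xc_k(r_0)$ contains every $X\in\Xc_k$ whose stable rank $\|X\|_F^2/\|X\|^2$ is at least $r_0$. The number $r$ of snapshots is otherwise arbitrary.

\begin{definition}
A property of $A$ holds {\em typically} if there is a $\Delta_0$, depending only on $\rho$ and the parameters fixed in the statement, such that the following is true. For every $\Delta\ge\Delta_0$ and every constant $r_0$ that is large enough in terms of $\Delta$ and those parameters, the property holds with probability tending to one as $n\to\infty$.
\end{definition}

\begin{theorem}[{\cite[Thm.~2]{gmm}, \cite[Thm.~4]{bdh}}]\label{thm-spec}
Let $\Lambda=2+\rho^{-1/2}$. With probability tending to one, $\|A\|\le\Lambda$, and the second singular value of the $0/1$ biadjacency matrix $A_0$ of $G$ is at most $\Lambda\sqrt\Delta$.
\end{theorem}

We also use two standard facts. First, $G$ has the law of the configuration model conditioned on having no multiple edges, and this event has probability bounded away from zero. Second, with probability tending to one, only $o(n)$ vertices lie on cycles of any fixed length.

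We call $Y\in\R^{m\times r}$ {\em admissible} if
$$\|Y\|\le\Lambda\sqrt{n/r_0}\quad\text{and}\quad\|Y\|_F\le\Lambda\sqrt n .$$
Any measurement can be made admissible by clipping its singular values and then rescaling. Both operations are projections onto convex sets that contain $AX$ for every $X\in\Xc_k(r_0)$, so they do not increase $\|Y-AX\|_F$. We always perform them first. Hence we may assume that $Y=AX+N$ is admissible and that $\|N\|_F\le2\Lambda\sqrt n$.

Running times count real arithmetic operations and are polynomial in $n$ and $r$. We treat singular value decompositions and convex quadratically constrained programs as solved exactly; our estimates have additive slack that absorbs numerical error.

\section{Exchangeable Classes of Columns}

A large stable rank says that most pairs of sensors are nearly uncorrelated. It says nothing directly about sensors that are close in $G$, since such pairs are rare. The next lemma shows that on a random graph these pairs are controlled as well. For a vertex set $W$ and $v\notin W$, let $\mathcal B_R(v)$ be the set of rows within distance $R$ of $v$ in $G-W$.

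\begin{lemma}\label{lem-local}
Fix $R\ge1$ and $\xi>0$. There is a constant $\beta=\beta(\rho,R,\xi)$ such that typically the following holds. From every admissible $Y$ one can compute in polynomial time a set $W$ of at most $\xi n$ vertices such that $G-W$ has no cycle of length at most $2R+1$, and
$$\|Y^{\mathcal B_R(v)}\|^2\le\beta\quad\text{for all }v\notin W.$$
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

It is essential that $\beta$ does not depend on $\Delta$, although the balls grow like a power of $\Delta$.

Given $d\ge1$, take $R=2d+1$. Let $\tA$ and $\tY$ be obtained by setting to zero the rows and columns of $A$, and the rows of $Y$, that lie in $W$. For $w\in[0,1]^n$ put $M_w=\tA\,{\rm diag}(w)\tA^*$. If $l\le d$, the $j$-th row of $\tA^*M_{w^1}\cdots M_{w^l}$ is zero for $j\in W$ and is supported in $\mathcal B_R(j)$ otherwise. Therefore,
\begin{equation}\label{eq-rows}
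\|(\tA^*M_{w^1}\cdots M_{w^l}\tY)^j\|\le\sqrt\beta\,\Lambda^{2d+1}\quad\text{for all }j.
\end{equation}
We define
$$f(w^1,\dots,w^l)=\tr\,(\tY^*M_{w^1}\cdots M_{w^l}\tY).$$

\begin{theorem}\label{thm-exch}
Fix $d\ge1$ and $\xi,\eta>0$. There is a constant $C=C(\rho,d,\xi,\eta)$ such that typically the following holds. From every admissible $Y$ one can compute in polynomial time a partition of the columns into at most $C$ classes $P_a$ such that, for all $l\le d$ and all $w^u,v^u\in[0,1]^n$,
\begin{multline*}
|f(w^1,\dots,w^l)-f(v^1,\dots,v^l)|\\
\le\eta n+C\max_{a,U}\Big|\sum_{j\in P_a}\Big(\prod_{u\in U}w^u_j-\prod_{u\in U}v^u_j\Big)\Big|,
\end{multline*}
where $U$ ranges over the subsets of $\{1,\dots,l\}$.
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

In particular, if one permutation that preserves the classes is applied to all the weight vectors, then $f$ changes by at most $\eta n$.

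\section{List Recovery with Oracle Noise Sensitivity}

By Theorem~\ref{thm-exch}, a random support with the correct class densities explains the data about as well as the true support. We will draw many such supports and fit them jointly. The following theorem controls the spread of the resulting fits.

\begin{theorem}\label{thm-edge}
Fix a finite family $\mathcal V$ of subspaces of $\R^L$ and $b,\varepsilon>0$. Typically, the following holds for all $V_1,\dots,V_n\in\mathcal V$ and all row sets $I$. Let $\theta=\|\frac1m\sum_jP_{V_j}\|$, where $P_V$ is the orthogonal projection onto $V$. Suppose that $H_1,\dots,H_L\in\R^{n\times r}$ have rows of norm at most $b$, that $\|H_l\|\le b\sqrt{n/r_0}$, and that
\begin{equation}\label{eq-compat}
((H_1)_{ja},\dots,(H_L)_{ja})\in V_j\quad\text{for all }j,a.
\end{equation}
Then
$$\sum_l\|A^IH_l\|_F^2\ge\big(\sqrt{|I|/m}-\sqrt\theta\big)_+^2\sum_l\|H_l\|_F^2-\varepsilon n .$$
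\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

When $L=1$, we may take $\theta=\|H_1\|_0/m$.

We now describe the decoder for a given $\delta\in(0,1)$. If $1-\gamma\le\delta$, it returns the zero matrix. Otherwise, let $\mu\le\delta/2$ be a small constant depending on $\rho$ and $\delta$, and put
$$c=1-\gamma-\mu,\qquad \xi=\rho\mu/4,\qquad\zeta=\mu/(\Lambda^2+2)^2 .$$
Choose $T$ with $(1-\zeta\mu)^T\Lambda^4\le\mu^2$, and put $L=\lceil9\cdot4^T/\mu^2\rceil$ and $d=2T+1$. Finally, choose a small $\eta$, and then a mesh $h$ that is small in terms of the constant $C$ of Theorem~\ref{thm-exch}. The decoder proceeds as follows.

\begin{itemize}
\item Step 1: Make $Y$ admissible. Compute $W$ and the classes $P_a$.
\item Step 2: For each vector $(\hat p_a)$ with entries in $h\mathbb Z\cap[0,1]$, perform Steps 3--5.
\item Step 3: Let $S_1=\emptyset$. Draw $S_2,\dots,S_L$ by including each $j\in P_a$ in each set independently with probability $\hat p_a$. Let $\Gamma_l$ be the diagonal projection onto $S_l$.
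\item Step 4: Starting from $X_1=\dots=X_L=0$, repeat $T$ times the simultaneous update $X_l\leftarrow X_l-\zeta U_l$, where $\bar X=\frac1L\sum_lX_l$ and
$$U_l=\Gamma_l\big[\tA^*(\tA X_l-\tY)+\mu X_l-c^2(X_l-\bar X)\big].$$
\item Step 5: Add $Z=\bar X$ to the list.
\end{itemize}

\begin{theorem}\label{thm-main}
Fix $\delta\in(0,1)$. The decoder runs in polynomial time, and the size of its list is bounded in terms of $\rho$ and $\delta$. Typically, the following holds for all $k<m$, all $r$, all $X\in\Xc_k(r_0)$ and all $N\in\R^{m\times r}$. Given $k$ and $Y=AX+N$, with probability $1-e^{-\Omega(n)}$ over Step 3, the list contains a $Z$ with
\begin{equation}\label{eq-main}
\big(1-\sqrt{k/m}\big)\|Z-X\|_F\le\|N\|_F+\delta\sqrt n .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The claims about the running time and the list size are immediate, and so is the case $1-\gamma\le\delta$. Hence we assume $c\ge\delta/2$.

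Let $S$ be the support of $X$ and $p_a=|S\cap P_a|/|P_a|$. Consider a grid point with $|\hat p_a-p_a|\le h$ for all $a$. We first analyze Step 4 with $S_1=S$ in place of $S_1=\emptyset$, and we remove this assumption at the end.

{\em Symmetry of the supports.} Let $\sigma_j=\{l:j\in S_l\}$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$, for all $a$ and $\sigma$ the number of $j\in P_a$ with $\sigma_j=\sigma$ is within $2Lhn$ of
\begin{equation}\label{eq-ideal}
|P_a|\,p_a^{|\sigma|}(1-p_a)^{L-|\sigma|}.
\end{equation}
The numbers (\ref{eq-ideal}) are invariant under permutations of $\{1,\dots,L\}$.

Let $V_j$ be the projection of the coordinate subspace $\R^{\sigma_j}$ onto $\mathbf 1^\perp\subset\R^L$, so that $\dim V_j\le|\sigma_j|$. With the counts (\ref{eq-ideal}), the matrix $\frac1m\sum_jP_{V_j}$ would commute with all permutations, annihilate $\mathbf 1$, and have trace at most $Lk/m$. Its norm would therefore be at most $\gamma^2L/(L-1)$. For small $h$, the actual counts thus give $\theta\le\gamma^2+\mu^2/4$. The set $I$ of rows outside $W$ has $|I|\ge(1-\mu/4)m$, so that
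$$\sqrt{|I|/m}-\sqrt\theta\ge c .$$

{\em The iterates.} At every time up to $T$, each $X_l$ and $U_l$ is a linear combination of matrices
$${\rm diag}(w^0)\tA^*M_{w^1}\cdots M_{w^s}\tY,\qquad s\le T,$$
where each $w^u$ is a product of indicator vectors of the sets $S_1,\dots,S_L$, and $s<T$ in the case of $X_l$. The number of terms and the coefficients are bounded in terms of $T$ and $L$. These matrices vanish on $W$. By (\ref{eq-rows}) and admissibility, they satisfy the row and norm bounds of Theorem~\ref{thm-edge} with a constant $b$ that does not depend on $\Delta$ or $r_0$.

Let $(H_l)$ stand for either $(X_l)$ or $(U_l)$, and let $\bar H$ be its mean. The matrices $H_l-\bar H$ satisfy (\ref{eq-compat}). Theorem~\ref{thm-edge} with $\varepsilon=\mu^3$ gives
\begin{equation}\label{eq-spread}
\frac1L\sum_l\Big(\|\tA(H_l-\bar H)\|_F^2-c^2\|H_l-\bar H\|_F^2\Big)\ge-\mu^3n .
\end{equation}

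{\em Convergence.} Consider the space of tuples whose $l$-th member is supported on $S_l$, with the norm $|U|^2=\frac1L\sum_l\|U_l\|_F^2$. One update replaces $U$ by $U-\zeta\mathcal HU$, where
$$(\mathcal HU)_l=\Gamma_l[\tA^*\tA U_l+\mu U_l-c^2(U_l-\bar U)].$$
We have $\|\mathcal H\|\le\Lambda^2+2$. Centering does not increase $\sum_l\|\tA U_l\|_F^2$, so (\ref{eq-spread}) gives $\langle U,\mathcal HU\rangle\ge\mu|U|^2-\mu^3n$. Hence
$$|U-\zeta\mathcal HU|^2\le(1-\zeta\mu)|U|^2+2\zeta\mu^3n .$$
Initially $|U|^2\le\Lambda^4n$. After $T$ updates we therefore have
\begin{equation}\label{eq-grad}
\frac1L\sum_l\|U_l\|_F^2\le3\mu^2n .
\end{equation}
With $\bar X$ taken at time $T$, define
$$q(H)=\|\tY-\tA H\|_F^2+\mu\|H\|_F^2-c^2\|H-\bar X\|_F^2 .$$
Since $\sum_l\|\tY-\tA X_l\|_F^2\ge\sum_l\|\tA(X_l-\bar X)\|_F^2$, inequality (\ref{eq-spread}) also gives
\begin{equation}\label{eq-q}
\frac1L\sum_lq(X_l)\ge-\mu^3n .
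\end{equation}

{\em The true support behaves like the others.} The quantities $q(X_1)$ and $\|U_1\|_F^2$ are bounded linear combinations of traces $f$ of length at most $d$, whose weights are products of indicator vectors. Exchanging $S_1$ and $S_l$ turns them into $q(X_l)$ and $\|U_l\|_F^2$. By (\ref{eq-ideal}), this exchange alters each class sum in Theorem~\ref{thm-exch} by at most $2^{L+2}Lhn$. If $\eta$ and then $h$ are small enough, both quantities change by at most $\mu^3n$. Thus (\ref{eq-grad}) and (\ref{eq-q}) yield
$$\|U_1\|_F^2\le4\mu^2n,\qquad q(X_1)\ge-2\mu^3n .$$

Let $X^\circ$ be $X$ with the rows in $W$ set to zero, and let $D=X^\circ-X_1$. This matrix is supported on $S\setminus W$. Theorem~\ref{thm-edge} for a single matrix gives $\|\tA D\|_F^2\ge c^2\|D\|_F^2-\mu^3n$. Expanding $q$ around $X_1$, we obtain
\begin{align*}
q(X^\circ)&\ge q(X_1)+2\langle U_1,D\rangle+\mu\|D\|_F^2-\mu^3n\\
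&\ge-3\mu^3n-\|U_1\|_F^2/\mu\ \ge\ -7\mu n .
\end{align*}
Because the rows of $X$ have norm at most one, we have $\|X^\circ\|_F^2\le n$ and $\|X-X^\circ\|_F\le\sqrt{\mu n}$. The latter implies $\|\tY-\tA X^\circ\|_F\le\|N\|_F+\Lambda\sqrt{\mu n}$. It follows that
\begin{equation}\label{eq-almost}
c\,\|X-\bar X\|_F\le\|N\|_F+(\Lambda+4)\sqrt{\mu n}.
\end{equation}

{\em Removing the true support.} Let $X_l'$ be the iterates of the actual decoder, in which $S_1=\emptyset$. Since $\zeta(\Lambda^2+3)\le1$, induction gives $\|X_l\|_F\le(2^t-1)\sqrt n$ at time $t$. Let $e_t=\max_{l\ge2}\|X_l-X_l'\|_F$ at time $t$. Then
$$\|\bar X-\bar X'\|_F\le e_t+2^T\sqrt n/L,\quad e_{t+1}\le2e_t+2^T\sqrt n/L .$$
Hence the output satisfies $\|Z-\bar X\|_F\le4^T\sqrt n/L\le\sqrt{\mu n}$, and (\ref{eq-almost}) gives
$$c\,\|X-Z\|_F\le\|N\|_F+(\Lambda+5)\sqrt{\mu n}.$$
In particular, $\|X-Z\|_F\le2(3\Lambda+5)\sqrt n/\delta$. Since $1-\gamma=c+\mu$, we obtain (\ref{eq-main}) once $\mu$ is small enough.
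\end{IEEEproof}

Note that the term $-c^2(X_l-\bar X)$ in Step 4 pushes the fits away from their mean. The decoder therefore looks for the center of the most widely spread family of explanations of the data. This is why the final bound loses no constant factor.

\section{Information Theoretic Analysis}

We first show that the factor in (\ref{eq-main}) is the best possible for this ensemble, whatever the running time.

\begin{theorem}\label{thm-conv}
Suppose that $\sqrt{k/m}\to\gamma\in(0,1)$, and let $c'>1-\gamma$. There is a $\delta>0$, depending only on $\rho,\gamma,c'$, such that typically there is a set $S$ of size $k$ with the following property. For every $r\ge r_0$ and every decoder that knows $S$ and returns $o(n)$ matrices, there are a signal $X\in\Xc_k(r_0)$ supported on $S$ and a noise $N$ for which, with probability $1-o(1)$, every returned $Z$ satisfies
$$c'\|Z-X\|_F>\|N\|_F+\delta\sqrt n .$$
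\end{theorem}
\begin{IEEEproof}
Choose $\varepsilon>0$ with $1-\gamma+2\varepsilon\le(1-\varepsilon)c'$. For a uniformly random $S$ of size $k$, expand $\frac1k\E\,\tr(A_S^*A_S)^p$ over closed walks of length $2p$. Walks that contain a cycle contribute $o(1)$. The other walks span trees and have sign $+1$, and those with fewer than $p$ distinct edges contribute $O(1/\Delta)$. A plane tree with $p$ edges and $a$ column vertices contributes $\gamma^{2(a-1)}+O(1/\Delta)+o(1)$. These are the moments of the Mar\v{c}enko--Pastur law \cite{mp}, whose support begins at $(1-\gamma)^2$.

Hence there is a $\kappa=\kappa(\rho,\gamma,\varepsilon)>0$ such that, for large $\Delta$ and $n$, some $S$ admits a subspace $\mathcal E\subset\R^S$ of dimension at least $2\kappa n$ on which $\|A\mathbf x\|\le(1-\gamma+\varepsilon)\|\mathbf x\|$.

A vertex of a $p$-dimensional central section of $[-1,1]^S$ has at least $p$ coordinates equal to $\pm1$. Choosing vertices successively and rescaling, we find $\lfloor\kappa n\rfloor$ orthogonal vectors in $\mathcal E\cap[-1,1]^S$ of squared norm $\kappa n$. Group them into matrices with $r_1=\lceil r_0\rceil$ columns, divide by $\sqrt{r_1}$, and pad with zero columns. This gives $\Omega(n)$ mutually orthogonal signals $X\in\Xc_k(r_0)$ with $\|X\|_F^2=\kappa n$. With $N=-AX$, each of them produces $Y=0$.

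Take $\delta=\varepsilon\sqrt\kappa$. If $Z$ violates the asserted inequality for one of these signals, then $\|Z-X\|_F\le(1-\varepsilon)\|X\|_F$. The squared cosine between $Z$ and $X$ is then at least $\varepsilon$. By Bessel's inequality, each $Z$ can do this for at most $1/\varepsilon$ of the signals. Averaging over the signals completes the proof.
\end{IEEEproof}

The same construction shows why a list is needed when $2k-m=\Omega(n)$. Apply it to the kernel of $2k$ columns of $A$, split the support into two halves, and change the sign of one half. This gives two signals at distance $\Omega(\sqrt n)$ with equal noiseless measurements.

Next, we express Theorem~\ref{thm-main} as partial support recovery. Following \cite{kly}, we define $g(\alpha,X)$ so that $\alpha g(\alpha,X)\|X\|_F^2$ is the energy of the $\lfloor\alpha k\rfloor$ weakest nonzero rows of $X$.

\begin{corollary}
In Theorem~\ref{thm-main}, suppose that $\|X\|_0=k$ and
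$$\frac{\|X\|_F^2}{(\|N\|_F+\delta\sqrt n)^2}>\frac{2}{(1-\gamma)^2\,\alpha g(\alpha,X)} .$$
If $Z$ satisfies (\ref{eq-main}), then the set $\hat S$ of its $k$ largest rows misses fewer than $\alpha k$ elements of the support $S$.
\end{corollary}
\begin{IEEEproof}
We have $\|Z^{S\setminus\hat S}\|_F\le\|Z^{\hat S\setminus S}\|_F$, and $X$ vanishes on $\hat S\setminus S$. Hence $\|X^{S\setminus\hat S}\|_F^2\le2\|Z-X\|_F^2<\alpha g(\alpha,X)\|X\|_F^2$.
\end{IEEEproof}

This has the same form as the condition ${\sf SNR}>1/(\alpha g)$ found in \cite{kly} for exhaustive search with Gaussian matrices and Gaussian noise. Here it holds for a short list, in polynomial time, and against arbitrary noise.

Finally, we turn to the ML estimator itself, with the power constraint that defines $\Xc_k$.

\begin{theorem}\label{thm-ml}
Fix $\delta>0$. There is a deterministic polynomial-time algorithm for which typically the following holds. Given any $k$ and any admissible $Y$, it returns a set $I$ of at least $(1-\delta)m$ rows and an $\hat X\in\Xc_k$ with
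$$\|(Y-A\hat X)^I\|_F^2\le\min_{X'\in\Xc_k}\|(Y-AX')^I\|_F^2+\delta n .$$
If $Y=AX+N$ with $X\in\Xc_k(r_0)$ and $2k<m$, then
$$\big(1-\sqrt{2k/m}\big)\|\hat X-X\|_F\le2\|N\|_F+\delta\sqrt n .$$
\end{theorem}
\begin{IEEEproof}
Let $\mu$ be small. Approximate $(1+x/\mu)^{-1}$ on $[0,\Lambda^2]$ to within $\mu/\Lambda^2$ by a polynomial, and let $d$ be its degree. Apply Theorem~\ref{thm-exch} with $\xi=\mu$, and let $I$ be the set of rows outside $W$.

For a set $S$, let $F(S)$ be the minimum of $\|\tY-\tA X'\|_F^2+\mu\|X'\|_F^2$ over the matrices supported on $S$ whose rows have norm at most one. This convex program satisfies Slater's condition, so
$$F(S)=\max_{\nu\ge0}\Big[\tr\,\tY^*(\Id+M_w/\mu)^{-1}\tY-\sum_j\nu_j\Big],$$
where $w_j=\mu/(\mu+\nu_j)$ on $S$ and $w_j=0$ elsewhere. Permute $S$ and $\nu$ together within the classes. By the polynomial approximation and Theorem~\ref{thm-exch} with small $\eta$, the bracket changes by at most $3\mu n$. Thus the numbers $|S\cap P_a|$ determine $F(S)$ to within $3\mu n$.

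The algorithm enumerates the class counts that are multiples of $\lfloor\mu n/C\rfloor$ and have sum at most $k$. It solves the program for one set with each vector of counts and returns the best solution $\hat X$. This solution vanishes on $W$, so $\|(Y-A\hat X)^I\|_F=\|\tY-\tA\hat X\|_F$. Any $X'\in\Xc_k$ can be made to vanish on $W$ and to have counts on the grid by deleting at most $2\mu n$ rows. The deletion changes its residual norm by at most $\Lambda\sqrt{2\mu n}$. This proves the first claim with additive error $O(\Lambda^2\sqrt\mu\,n)$.

For the optimal $\nu$, we have $\hat X=\mu^{-1}{\rm diag}(w)\tA^*(\Id+M_w/\mu)^{-1}\tY$, so $\|\hat X\|\le\Lambda\|Y\|/\mu$. Hence Theorem~\ref{thm-edge} applies to $H=\hat X-X$ with $\theta\le2k/m$. The first part gives $\|A^IH\|_F\le2\|N\|_F+O(\Lambda\mu^{1/4}\sqrt n)$. Since $\|H\|_F\le2\sqrt n$, the second claim follows for small $\mu$.
\end{IEEEproof}

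\section{Conclusion}

We studied joint sparse recovery with sparse random sign matrices of large constant degree, for signals with bounded rows and large constant stable rank. We showed that a list of constant size attains the worst-case noise sensitivity of a decoder that knows the support, and that such a list can be computed in polynomial time for every $k<m$. The guarantee has an additive term $\delta\sqrt n$, so it concerns approximate rather than exact recovery. The degree, the rank threshold and the list size given by the proof are very large. Reducing them, and treating dense Gaussian matrices, remain open.

\section*{Appendix A: Proof of Lemma \ref{lem-local}}

Let $K=YY^*$. For a row set $I$ put $\Pi_I=\Id-(\Id+(Y^I)^*Y^I)^{-1}$. For disjoint row sets $I$ and $J$, define
\begin{align*}
\chi(I,J)&=\tr\,(\Pi_I\Pi_J)\\
&=\|(\Id+K_{II})^{-1/2}K_{IJ}(\Id+K_{JJ})^{-1/2}\|_F^2 .
\end{align*}
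The first expression shows that $\chi$ is nondecreasing in both sets.

Put the edges of $G$ in a uniformly random order. Let $\mathcal D_e(v)$ be the set of rows within distance $R$ of $v$ in the graph formed by the edges that precede $e$. If $e=uv$ lies on no cycle of length at most $2R+1$, then $\mathcal D_e(u)$ and $\mathcal D_e(v)$ are disjoint, and we let $\chi_e$ be the average of $\chi(\mathcal D_e(u),\mathcal D_e(v))$ over the order. For the other edges we put $\chi_e=0$. Only the relative order of boundedly many edges near $e$ matters, so $\chi_e$ is computable in polynomial time.

\begin{applemma}\label{lem-entropy}
Typically, $\sum_e\chi_e\le3\Lambda^2n$ for every admissible $Y$.
\end{applemma}

\begin{IEEEproof}
Let $s=s(\rho,\Delta,R)$ bound the number of vertices in a ball of radius $R$, and let $t\ge s$ be a large constant. For $\Theta\in\R^{m\times t}$, let $Q_I$ be the projection onto the row space of $\Theta^I$, and put
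$$\hat\chi(I,J)=\tr\,(Q_IQ_J).$$
For sets of size at most $s$ this lies in $[0,s]$. Let ${\sf P}_Y$ be the law under which the columns of $\Theta$ are independent $\mathcal N(0,\Id+K)$ vectors, and let ${\sf P}_0$ be the case $Y=0$. We need two facts about disjoint sets $I,J$ of size at most $s$.

(a) If $t$ is large in terms of $s$ and $\Delta$, then $\E_Y\hat\chi(I,J)\ge\chi(I,J)-1/\Delta$.

Indeed, $\hat\chi$ is unchanged if $\Theta^I$ and $\Theta^J$ are whitened separately. After whitening, the covariance has identity diagonal blocks and an off-diagonal block of squared Frobenius norm $\chi(I,J)$. The sample covariance $\hat\Sigma$ converges to it in probability, at a rate that depends only on $s$. Since $\hat\chi=\|\hat\Sigma_{II}^{-1/2}\hat\Sigma_{IJ}\hat\Sigma_{JJ}^{-1/2}\|_F^2$ is bounded, (a) follows.

(b) There is an $\varepsilon_1=\varepsilon_1(s,t)>0$ such that $\E_Ye^{t\hat\chi(I,J)/4}\le2^{s^2/2}+1$ whenever all entries of $K_{IJ}$ have modulus at most $\varepsilon_1$.

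Suppose first that $K_{IJ}=0$. Whitening $\Theta^I$ gives a standard Gaussian matrix $\Xi$ independent of $Q_J$. In the polar decomposition $\Xi=(\Xi\Xi^*)^{1/2}O$, the two factors are independent, and $\E\,\Xi\Xi^*=t\,\Id$. Hence $t\hat\chi=\E[\|\Xi Q_J\|_F^2\mid O,Q_J]$. The variable $\|\Xi Q_J\|_F^2$ is chi-squared with at most $s^2$ degrees of freedom, so Jensen's inequality gives the bound $2^{s^2/2}$. In general, the diagonal blocks of the covariance dominate the identity. The law of $(\Theta^I,\Theta^J)$ therefore tends to the product of its marginals in total variation, uniformly as $K_{IJ}\to0$. Since $\hat\chi\le s$, (b) follows.

Now generate $G$ by the configuration model. Name each edge by its column half-edge, fix the order and $\Theta$, and match the column half-edges in that order to uniformly chosen free row half-edges. Let $j_e$ and $i_e$ be the column and the row of $e$. Define
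$$F_e(i)=\frac t4\hat\chi(\mathcal D_e(j_e),\mathcal D_e(i)),\quad
\mathcal M=\prod_e\frac{e^{F_e(i_e)}}{\frac1m\sum_ie^{F_e(i)}} .$$
The function $F_e$ is determined before $e$ is matched. If $p$ row half-edges are free at that time, then each row is chosen with probability at most $\Delta'/p$. The conditional expectation of the factor for $e$ is thus at most $n\Delta/p$. Consequently,
$$\E_G\,\mathcal M\le(n\Delta)^{n\Delta}/(n\Delta)!\le e^{n\Delta}.$$
By Markov's inequality, with probability at least $1-e^{-n\Delta}$, the average of $\mathcal M$ over the order and over $\Theta\sim{\sf P}_0$ is at most $e^{2n\Delta}$. This event does not involve $Y$, and its probability still tends to one after conditioning on $G$ being simple.

Fix such a graph and any admissible $Y$. The relative entropy of ${\sf P}_Y$ with respect to ${\sf P}_0$ is at most $\frac t2\tr K\le\frac t2\Lambda^2n$. The variational formula for relative entropy gives
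\begin{equation}\label{eq-dv}
\E_Y\log\mathcal M\le2n\Delta+\tfrac t2\Lambda^2n ,
\end{equation}
where the expectation includes the order.

We bound the left side from below. By (a) and $F_e\ge0$, the numerators contribute at least $\frac t4(\sum_e\chi_e-n)$. For the denominators, call a pair of rows bad if the rows are equal or if their entry in $K$ exceeds $\varepsilon_1$ in modulus. Since $\|K\|_F^2\le\Lambda^4n^2/r_0$, there are at most $m+\Lambda^4n^2/(r_0\varepsilon_1^2)$ bad pairs. Each lies in $\mathcal D_e(j_e)\times\mathcal D_e(i)$ for at most $s^2\Delta$ pairs $(e,i)$. For large $r_0$ and $n$, fact (b) thus applies to all but an $e^{-ts/4}$ fraction of the pairs $(e,i)$, whatever the order. Hence
$$\frac1{n\Delta m}\sum_{e,i}\E_Ye^{F_e(i)}\le2^{s^2/2}+2 .$$
By Jensen's inequality and (\ref{eq-dv}),
$$\sum_e\chi_e\le n+2\Lambda^2n+\frac{4n\Delta}{t}\big(2+\log(2^{s^2/2}+2)\big).$$
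For large $t$, this is at most $3\Lambda^2n$.
\end{IEEEproof}

{\em Proof of Lemma \ref{lem-local}:}
Put $b=8\Lambda^2/\xi$. Let $W$ consist of the vertices on cycles of length at most $2R+1$, the rows with $K_{ii}>b$, and the vertices $v$ with $\sum_{e\ni v}\chi_e>b$. By Lemma~\ref{lem-entropy}, $|W|\le o(n)+\xi n/8+6\xi n/8\le\xi n$.

Let $\beta_l=1+\max_{v\notin W}\|Y^{\mathcal B_l(v)}\|^2$, so that $\beta_0\le1+b$. Fix $1\le l\le R$ and $v\notin W$. The ball of radius $l$ around $v$ in $G-W$ is a tree. For an edge $e=vu$ of this tree, let $I_e$ be the set of rows in the branch through $u$, and let $J_e=\mathcal B_l(v)\setminus I_e$. Note that $I_e\subset\mathcal B_{l-1}(u)$.

Put $I'=I_e\cap\mathcal D_e(u)$ and $J'=J_e\cap\mathcal D_e(v)$. A pair in $I_e\times J_e$ belongs to $I'\times J'$ whenever $e$ comes last, in the random order, among the edges of the path that joins the pair. This has probability at least $1/(2R)$. Using both expressions for $\chi$, we get
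$$\|K_{I_eJ_e}\|_F^2\le2R\,\E\|K_{I'J'}\|_F^2\le2R\,\beta_{l-1}\beta_l\,\chi_e .$$

Split the restriction of $K$ to $\mathcal B_l(v)$ into blocks, one for each branch and one for $v$ if $v$ is a row. The block diagonal part has norm at most $\beta_{l-1}-1$. The remainder has squared Frobenius norm at most $2\sum_e\|K_{I_eJ_e}\|_F^2\le4Rb\,\beta_{l-1}\beta_l$. Therefore,
$$\beta_l\le\beta_{l-1}+\sqrt{4Rb\,\beta_{l-1}\beta_l}\le(1+2Rb)\beta_{l-1}+\beta_l/2 .$$
The lemma follows with $\beta=(1+b)(2+4Rb)^R$. \hfill$\blacksquare$

\section*{Appendix B: Proof of Theorem \ref{thm-exch}}

Let $\mathcal T$ be a tree whose vertices are alternately labeled row and column. Let $\Omega(\mathcal T)$ be the set of label-preserving homomorphisms $\psi:\mathcal T\to G$. In this appendix, norms and inner products of functions refer to the uniform probability measure. For $\phi:\Omega(\mathcal T)\to\R$ and a family $z=(z^v)$ of vectors in $[0,1]^n$ indexed by the column vertices of $\mathcal T$, put
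$$\phi[z]=\E_\psi\,\phi(\psi)\prod_vz^v_{\psi(v)} .$$

\begin{applemma}\label{lem-tree}
For every $\mathcal T$ and $\eta>0$ there is a $C_1=C_1(\mathcal T,\eta)$ such that the following holds for large $\Delta$, on the event of Theorem~\ref{thm-spec}. From any $\phi$ with $\E\phi^2\le1$, one can compute in polynomial time at most $C_1$ functions $f_a$ on the columns, each of norm at most one, such that for all $z$ and $z'$,
$$|\phi[z]-\phi[z']|\le\eta+C_1\max_{a,v}|\langle f_a,z^v-z'^v\rangle| .$$
\end{applemma}

\begin{IEEEproof}
We use induction on the size of $\mathcal T$. A single row needs no function, and for a single column we take $f_1=\phi$. Otherwise, let $v$ be a leaf. Since $G$ is biregular, the restriction of a uniform $\psi$ to $\mathcal T-v$ is uniform, and given the restriction, $\psi(v)$ is a uniform neighbor of the image of its parent. If $v$ is a row, we average $\phi$ over $\psi(v)$ and apply the induction hypothesis.

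Suppose that $v$ is a column, and let $\sigma=\eta/8$. Setting $\phi$ to zero where $|\phi|>1/\sigma$ changes $\phi[z]$ by at most $\sigma$. For the truncated $\phi$, define an operator from functions on the columns to functions on $\Omega(\mathcal T-v)$ by
$$(\mathcal Of)(\psi')=\E[\phi(\psi)f(\psi(v))\mid\psi|_{\mathcal T-v}=\psi'].$$
Its norm is at most $1/\sigma$. Let $s_1,\dots,s_D$ be its singular values that are at least $\sigma$, with right and left singular functions $f_a$ and $u_a$.

We first bound $D$, assuming that $D\ge1$. Put $\mathbf f(j)=(f_1(j),\dots,f_D(j))^*$. Let $j$ and $j'$ be conditionally independent copies of $\psi(v)$ given $\psi'$. Then
$$D\sigma^2\le\sum_a\|\mathcal Of_a\|^2\le\sigma^{-2}\,\E|\langle\mathbf f(j),\mathbf f(j')\rangle| .$$
Put $\mathbf g=\mathbf f\mathbf f^*/\|\mathbf f\|$, with $\mathbf g=0$ where $\mathbf f=0$. By the Cauchy--Schwarz inequality,
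$$\big(\E|\langle\mathbf f(j),\mathbf f(j')\rangle|\big)^2\le D\,\E\langle\mathbf g(j),\mathbf g(j')\rangle .$$
The pair $(j,j')$ is a two-step random walk on $G$. By Theorem~\ref{thm-spec}, its nontrivial eigenvalues are at most $\Lambda^2/\Delta'\le9/\Delta$. Since $\E\|\mathbf g\|_F^2=D$, we get
$$\E\langle\mathbf g(j),\mathbf g(j')\rangle\le\|\E\mathbf g\|_F^2+9D/\Delta .$$
The positive semidefinite matrix $\E\mathbf g$ has trace at most $\sqrt D$. Its norm is at most one, because $\mathbf x^*(\E\mathbf g)\mathbf x\le\E|\langle\mathbf x,\mathbf f\rangle|\le1$ for unit vectors $\mathbf x$. Hence $\|\E\mathbf g\|_F^2\le\sqrt D$. Combining these bounds gives $\sigma^8\le D^{-1/2}+9/\Delta$. Thus $D\le4\sigma^{-16}$ once $\Delta\ge18\sigma^{-8}$.

Let $\hat z$ be the family $z$ without $z^v$. The truncation and the remaining singular values each cost at most $\sigma$, so
$$\Big|\phi[z]-\sum_{a\le D}s_a\langle f_a,z^v\rangle\,u_a[\hat z]\Big|\le2\sigma .$$
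The factors $\langle f_a,z^v\rangle$ and $u_a[\hat z]$ have modulus at most one. We apply the induction hypothesis to each $u_a$ with accuracy $\eta\sigma^{17}/8$, and we add $f_1,\dots,f_D$ to the functions it produces. The total additive error is at most $4\sigma+\eta/2=\eta$.
\end{IEEEproof}

{\em Proof of Theorem \ref{thm-exch}:}
With $K=YY^*$, we have
$$f(w^1,\dots,w^l)=\Delta^{-l}\sum\pm K_{i_0i_l}\prod_{u=1}^lw^u_{j_u},$$
where the sum runs over the walks $i_0,j_1,i_1,\dots,j_l,i_l$ in $G-W$. Each walk spans a tree, because $G-W$ has no short cycle. Group the walks by their pattern of repeated vertices. The number of patterns is bounded in terms of $d$.

A pattern determines a tree $\mathcal T$, and its walks correspond to the injective homomorphisms from $\mathcal T$ to $G-W$. For a column vertex $v$, let $z^v$ be the entrywise product of the $w^u$ over the visits to $v$. The pattern then contributes $n\phi[z]$, where
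$$\phi(\psi)=\pm\frac{|\Omega(\mathcal T)|}{n\Delta^l}K_{i_0i_l}$$
on these homomorphisms and $\phi=0$ on all others.

Suppose that $\mathcal T$ has $p$ edges and that the ends of the walk are at distance $2a$. Every edge off the path between the ends is traversed at least twice. Hence $2l\ge2a+2(p-2a)$, that is, $p-a\le l$. The images of the two ends determine the image of the path, and the path has at most $(\Delta')^{p-2a}$ extensions to $\mathcal T$. Also $|\Omega(\mathcal T)|\le n(\Delta')^p$. By Lemma~\ref{lem-local},
$$\sum_{i\notin W}\sum_{i'\in\mathcal B_R(i)}K_{ii'}^2\le\beta\|Y\|_F^2\le\beta\Lambda^2n .$$
Therefore,
$$\E\phi^2\le\beta\Lambda^2(\Delta')^{2p-2a}\Delta^{-2l}\le\beta\Lambda^2\rho^{-2d}.$$
This bound does not depend on $\Delta$. We rescale $\phi$ and apply Lemma~\ref{lem-tree} to every pattern of every length $l\le d$, with an accuracy that makes the total additive error at most $\eta n/2$.

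It remains to replace the resulting functions $f_a$ by a partition. For a small $\varepsilon$, set $f_a$ to zero where $|f_a|>1/\varepsilon$, and round its other values to multiples of $\varepsilon$. This changes $f_a$ by at most $2\varepsilon$ in $L^1$, and so it changes $\langle f_a,z^v-z'^v\rangle$ by at most $2\varepsilon$. Let the classes be the common level sets of the rounded functions. Their number is bounded independently of $n$ and $\Delta$. Each rounded inner product is $1/n$ times a bounded combination of the class sums in the theorem. Choosing $\varepsilon$ small enough completes the proof. \hfill$\blacksquare$

\section*{Appendix C: Proof of Theorem \ref{thm-edge}}

Write $H$ for the matrix with $nL$ rows obtained by stacking $H_1,\dots,H_L$. Let $\mathbf h_j$ be the concatenation of their $j$-th rows, and put $c_I=(\sqrt{|I|/m}-\sqrt\theta)_+\le1$. We prove a version of the inequality for a Gaussian matrix, transfer it to $A$ when $H$ has a fixed number of columns, and then remove that restriction. We use the following special case of the spectrum theorem of \cite{bbvh}.

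\begin{applemma}[\cite{bbvh}]\label{lem-free}
Let $\mathcal S=B_0+\sum_ag_aB_a$, where the $B_a$ are symmetric matrices of size $O(n)$ and the $g_a$ are independent standard Gaussians. Suppose that $\|\sum_{a\ge1}B_a^2\|=O(1)$ and that the covariance matrix of the entries of $\mathcal S$ has norm $O(1/n)$. Then, with probability $1-o(1)$, the spectrum of $\mathcal S$ lies within $o(1)$ of the spectrum of $B_0\otimes1+\sum_aB_a\otimes s_a$, where $(s_a)$ is a free semicircular family. Both rates depend only on the implied constants.
\end{applemma}

{\bf (Step 1)} Let $\Phi\in\R^{m\times n}$ have independent $\mathcal N(0,1/m)$ entries, and fix $I$ and $(V_j)$. The restriction of $\Phi^I\otimes\Id_L$ to $\bigoplus_jV_j$ is $\mathcal G=\sum_{i\in I,j}g_{ij}B_{ij}$. Here $B_{ij}$ sends the $j$-th component to the $i$-th block and divides it by $\sqrt m$. These matrices are mutually orthogonal, $\|B_{ij}\|_F^2\le L/m$, and
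$$\sum B_{ij}^*B_{ij}=\frac{|I|}m\Id,\qquad\Big\|\sum B_{ij}B_{ij}^*\Big\|=\theta\le1/\rho .$$
In the free model, $g_{ij}$ is replaced by $\ell_{ij}+\ell_{ij}^*$, where the $\ell_{ij}$ are isometries with orthogonal ranges. The operator $\sum B_{ij}\otimes\ell_{ij}$ is $\sqrt{|I|/m}$ times an isometry, and $\sum B_{ij}\otimes\ell_{ij}^*$ has norm $\sqrt\theta$. Hence the free model of $\mathcal G$ is bounded below by $c_I$; compare \cite{ht}.

Apply Lemma~\ref{lem-free} to $\left(\begin{smallmatrix}0&\mathcal G^*\\ \mathcal G&\Id\end{smallmatrix}\right)$. A number $\lambda<1$ is in its spectrum exactly when $\lambda(\lambda-1)$ is in the spectrum of $\mathcal G^*\mathcal G$, and the same holds in the free model. Thus the smallest singular value of $\mathcal G$ on its domain is at least $c_I-o(1)$ with probability $1-o(1)$, uniformly in $I$ and $(V_j)$.

Fix $\varepsilon_1>0$. The sum of the $t_0$ smallest singular values is a $\sqrt{t_0L/m}$-Lipschitz function of $(g_{ij})$, and for large $n$ its median is at least $t_0(c_I-\varepsilon_1)$. By Gaussian concentration, fewer than $t_0$ singular values lie below $c_I-2\varepsilon_1$, except with probability $\exp(-t_0\varepsilon_1^2m/(2L))$. This is trivially true if the domain has dimension less than $t_0$. For a large constant $t_0$, we can take a union bound over the $2^m|\mathcal V|^n$ choices of $I$ and $(V_j)$. With probability $1-o(1)$, every $H$ satisfying (\ref{eq-compat}) then obeys
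\begin{equation}\label{eq-gauss}
\sum_l\|\Phi^IH_l\|_F^2\ge(c_I^2-4\varepsilon_1)\|H\|_F^2-t_0\|H\|^2 .
\end{equation}

{\bf (Step 2)} Fix $b_1$, let $\varepsilon_1=\varepsilon/(40b_1^2)$, and take $t_0$ from Step 1. Fix any integer $t$. We claim that typically
\begin{equation}\label{eq-fixed}
\sum_l\|A^IH_l\|_F^2\ge c_I^2\|H\|_F^2-t_0\|H\|^2-\varepsilon n/2
\end{equation}
for all $\omega=(I,(V_j),H)$ such that $H$ has $t$ columns, satisfies (\ref{eq-compat}), and has $\|\mathbf h_j\|\le b_1$ for all $j$.

Let $\Psi$ be a smooth, compactly supported function on $\R^{Lt}$ with $0\le\Psi(\mathbf x)\le\|\mathbf x\|^2$, and with $\Psi(\mathbf x)=\|\mathbf x\|^2$ for $\|\mathbf x\|\le b_2$. For $B\in\R^{m\times n}$, put
$$E_\omega(B)=\sum_{i\in I}\Psi\Big(\sum_jB_{ij}\mathbf h_j\Big)-c_I^2\|H\|_F^2+t_0\|H\|^2 .$$
It suffices to show that $\min_\omega E_\omega(A)\ge-\varepsilon n/2$.

With probability $1-o(1)$ we have $\|\Phi\|\le\Lambda$. In that case, the argument of $\Psi$ in $E_\omega(\Phi)$ has norm above $b_2$ for at most $\Lambda^2b_1^2n/b_2^2$ rows. For large $b_2$, removing these rows from $I$ lowers $c_I^2$ by at most $\varepsilon_1$. Then (\ref{eq-gauss}) gives $\min_\omega E_\omega(\Phi)\ge-\varepsilon n/8$. Since $E_\omega\ge-b_1^2n$ always, the expectation of this minimum is at least $-\varepsilon n/8-o(n)$.

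When $\|A\|\le\Lambda$, the function $E_\omega(A)$ is $O(\sqrt n)$-Lipschitz in $H$ for the Frobenius norm. Here and in the rest of this step, implied constants do not depend on $\Delta$. There is therefore a fixed net $\mathcal N$ of $e^{O(n)}$ choices of $\omega$ over which the minimum of $E_\omega(A)$ is within $\varepsilon n/16$ of the full minimum. For a large constant $\tau$, the function
$$\mathcal F(B)=-\tau^{-1}\log\sum_{\omega\in\mathcal N}e^{-\tau E_\omega(B)}$$
is within $\varepsilon n/16$ of $\min_{\mathcal N}E_\omega(B)$ for every $B$.

The first three derivatives of $\mathcal F$ in any one entry are $O(1)$. Writing $\langle\cdot\rangle$ for the Gibbs average over $\mathcal N$, we have
$$\partial_{ij}^2\mathcal F=\langle\partial_{ij}^2E\rangle-\tau\langle(\partial_{ij}E)^2\rangle+\tau\langle\partial_{ij}E\rangle^2 .$$
By the chain rule, this is an average over pairs $(\omega,\omega')$ of sums of $O(1)$ products $x_iy_j$. The factor $x_i$ is formed from derivatives of $\Psi$ at row $i$, the factor $y_j$ is formed from entries of $\mathbf h_j$ and $\mathbf h_j'$, and both are $O(1)$.

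Condition on $G$, so that the signs of $A$ are independent and uniform. Let $B(u)=\sqrt uA+\sqrt{1-u}\,\Phi$. Gaussian integration by parts for $\Phi$, and a Taylor expansion in each of the $n\Delta$ nonzero entries of $A$, give
$$\frac{d}{du}\E\mathcal F(B(u))=\frac12\sum_{i,j}\Big(\frac{(A_0)_{ij}}\Delta-\frac1m\Big)\E\,\partial_{ij}^2\mathcal F+O\Big(\frac n{\sqrt\Delta}\Big).$$
By Theorem~\ref{thm-spec}, the matrix $A_0/\Delta-\mathbf1\mathbf1^*/m$ has norm at most $\Lambda/\sqrt\Delta$. The product structure shows that the sum is also $O(n/\sqrt\Delta)$. Hence
$$|\E\mathcal F(A)-\E\mathcal F(\Phi)|=O(n/\sqrt\Delta).$$
Changing one sign changes $\mathcal F(A)$ by $O(\Delta^{-1/2})$. By the bounded differences inequality, $\mathcal F(A)\ge\E\mathcal F(A)-\varepsilon n/16$ with probability $1-e^{-\Omega(n)}$. Adding the errors proves (\ref{eq-fixed}) for large $\Delta$.

{\bf (Step 3)} Let $H$ be as in the theorem. Then $\|\mathbf h_j\|^2\le Lb^2$, $\|H\|_F^2\le Lb^2n$ and $\|H\|^2\le Lb^2n/r_0$. Put $H'=H\Xi/\sqrt t$, where $\Xi\in\R^{r\times t}$ is standard Gaussian. The matrix $H'$ satisfies (\ref{eq-compat}), and both $\|H\|_F^2$ and $\sum_l\|A^IH_l\|_F^2$ are preserved in expectation. A fourth moment computation gives
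$$\E\|H'^*H'\|_F^2\le\|H\|_F^4/t+2\|H\|^2\|H\|_F^2 ,$$
so that $\E\|H'\|^2\le Lb^2n\,(1/t+2/r_0)^{1/2}$.

Set $\mathbf h_j'$ to zero whenever $\|\mathbf h_j'\|>b_1$. This preserves (\ref{eq-compat}) and does not increase $\|H'\|$. Since $\E\|\mathbf h_j'\|^4\le3L^2b^4$, the expected energy removed is at most $3L^2b^4n/b_1^2$. We choose $b_1$, in terms of $\rho,L,b,\varepsilon$ only, so that the removal changes each of the two expected quadratic forms by at most $\varepsilon n/8$. This choice determines $t_0$. We then take $t$ and $r_0$ so large that $t_0\,\E\|H'\|^2\le\varepsilon n/4$. Applying (\ref{eq-fixed}) to the truncated matrix and taking the expectation over $\Xi$ proves the theorem. \hfill$\blacksquare$

\end{document}
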